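# An exact depolarization and loss threshold for exponential advantages of Bell sampling in Pauli channel estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal Bell sampling estimates the eigenvalues of an $n$-qubit Pauli channel with exponentially fewer samples than any ancilla-free protocol. We determine how much noise such an advantage can tolerate when the channel lies in a known family and the Bell pairs are used without error correction. Each pair independently suffers heralded loss with probability $1-\eta$ and is otherwise depolarized to visibility $\mu$, with both constants known. If $3\eta\mu^2+\mu>1$, we construct a family whose members are identified from a constant number of noisy Bell samples, using exponential-time classical processing. Every noiseless protocol with at most $cn$ ancilla qubits needs $2^{cn}$ samples to estimate their eigenvalues, even with adaptivity and channel concatenation, where $c>0$ depends on the noise. If $3\eta\mu^2+\mu\le1$, noiseless preparation and measurement in random single-qubit Pauli bases matches every Bell-sampling estimator, with the same number of samples, the same mean and no larger variance. Without loss, the threshold is the Bell-pair fidelity $(1+\sqrt{13})/8\approx0.576$.

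---

A quantum advantage in learning is of use on near-term devices only if it survives their noise. Pauli channel estimation is a natural test case. Chen, Zhou, Seif and Jiang [1] showed that $O(n/\varepsilon^2)$ Bell samples give all eigenvalues of an $n$-qubit Pauli channel to precision $\varepsilon$, whereas ancilla-free protocols need exponentially many samples. Their lower bounds were later tightened and extended [2–4]. They also gave a version robust to state-preparation-and-measurement errors. Its efficiency requires these errors to attenuate each eigenvalue by at most a constant factor, which fails when every pair has a constant error rate.

In that regime, the known analyses of unencoded Bell pairs compare two exponential costs [2,5,6]. The sharpest result is in Ref. [6]. For the hard family of Ref. [1], Bell pairs combined with a random Clifford operation lower the base of the exponential exactly when their fidelity exceeds $(1+\sqrt3)/4\approx0.683$. In state learning, noise removes several exponential separations, although error-correcting structure in the unknown state can restore them [7]; see also Ref. [8]. Ref. [9] shows that violating the reduction criterion is necessary for an exponential advantage in learning general Pauli channels. For depolarized pairs, this means fidelity above $1/2$. These results leave open at which noise levels Bell sampling can be sample-efficient on *some* family of Pauli channels that is exponentially hard without ancillas.

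In this work, we answer this question for depolarization and heralded loss. The boundary is

$$3\eta\mu^2+\mu=1. \tag{1}$$

Above it, a suitably constructed family is learned from $O(1)$ noisy Bell samples. The same family requires $2^{\Omega(n)}$ samples from noiseless protocols with entangled inputs, collective measurements, concatenation and a small linear number of ancillas. On or below it, a noiseless protocol with no entangling gates performs as well as every Bell-sampling estimator, on every Pauli channel.

Without loss, the exponential advantage thus survives an error rate of $42\%$ per pair. The depolarizing channel already has zero quantum capacity at $25\%$ [10]. The advantage nevertheless ends before the pairs become separable at $50\%$. Without depolarization, it survives every loss probability below one.

Several ideas are borrowed. The comparison below the threshold is an instance of the "less noisy" order on channels [11], whose second-moment characterization is developed in Ref. [12]. The construction above the threshold draws on wiretap coding [13], locking [14] and privacy amplification against bounded quantum memory [15]. Hybrid arguments have been combined with hashing for Pauli channels in Ref. [9]. Our main technical step is a strong converse for entangled probes, whose proof is inspired by anchoring in parallel repetition [16].

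***Preliminaries.—*** We label Pauli operators by $a\in\mathbb Z_2^{2n}$. Set $\chi_a(e)=1$ if $P_a$ and $P_e$ commute, and $\chi_a(e)=-1$ otherwise. A Pauli channel and its eigenvalues are

$$\Lambda(\rho)=\sum_e p_eP_e\rho P_e,\qquad \lambda_a=\sum_e p_e\chi_a(e).$$

Single-qubit labels are written $I,X,Y,Z$. Entropies are in nats.

***Three measurement models.—*** In *noisy Bell sampling*, half of each of $n$ Bell pairs passes through $\Lambda$, and each pair is measured in the Bell basis. Given the error $e$, the outcomes $y_1,\dots,y_n$ are independent, with

$$y_i=\begin{cases}\bot\ \text{(lost)}&\text{with probability }1-\eta,\\ e_i&\text{with probability }\eta\mu,\\ \text{uniform in }\{I,X,Y,Z\}&\text{with probability }\eta(1-\mu).\end{cases}$$

Here $\eta,\mu\in[0,1]$ are known constants. The visibility $\mu$ collects depolarization during preparation, storage and measurement. The corresponding pair fidelity is $(1+3\mu)/4$.

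In *random-basis sampling*, qubit $i$ is prepared in the $+1$ eigenstate of an independent uniform $w_i\in\{X,Y,Z\}$. After $\Lambda$ it is measured in the same basis, with outcome $x_i=\chi_{w_i}(e_i)$. This model is noiseless and uses no ancilla.

A *general $k$-ancilla protocol* has $n+k$ noiseless qubits and unlimited classical memory. It alternates $N$ uses of $\Lambda$ with arbitrary, adaptively chosen instruments with finitely many outcomes. All $n+k$ qubits may be kept coherent between uses. This includes the adaptive and concatenating bounded-ancilla models of Refs. [1–3].

***Upper bounds without ancilla.—*** Below the threshold, any Bell-sampling estimator can be converted into an ancilla-free one.

**Theorem 1.** *Suppose $3\eta\mu^2+\mu\le1$. For every real function $f$ of $N$ noisy Bell samples, there is a function $\tilde f$ of $N$ random-basis samples such that, for every Pauli channel,*

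$$\mathbb E\tilde f=\mathbb Ef,\qquad \operatorname{Var}\tilde f\le\operatorname{Var}f .$$

*Proof.* First take $n=N=1$. Write $f(\bot)=f_\bot$, and $f(y)=f_0+\sum_wf_w\chi_w(y)$ for $y\ne\bot$, where $w$ ranges over $X,Y,Z$. Define

$$(Tf)(w,x)=\bar f+3\eta\mu f_wx,\qquad \bar f=(1-\eta)f_\bot+\eta f_0 .$$

Fix the error $e$, and put $S=\sum_wf_w\chi_w(e)$ and $V=\sum_wf_w^2$. Both $f$ and $Tf$ have conditional mean $\bar f+\eta\mu S$. The product of two distinct $\chi_w$ is the third, so

$$\begin{aligned}\mathbb E[f^2|e]&=(1-\eta)f_\bot^2+\eta\left[f_0^2+2\mu f_0S+(1-\mu)V+\mu S^2\right],\\ \mathbb E[(Tf)^2|e]&=\bar f^2+2\eta\mu\bar fS+3\eta^2\mu^2V .\end{aligned}$$

The first line minus the second equals

$$\eta(1-\eta)(f_0-f_\bot+\mu S)^2+\eta\mu\,[1-(1-\eta)\mu]\,S^2+\eta\,(1-\mu-3\eta\mu^2)\,V\ \ge\ 0 .$$

For general $n$ and $N$, fix the errors of all rounds. The $nN$ single-qubit records are then independent in both models. Apply $T$ to one argument of $f$ at a time. Each step preserves the conditional mean and does not increase the conditional second moment. Averaging over the errors proves the claim for $\tilde f=T^{\otimes nN}f$. ∎

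**Corollary 2.** *Suppose $3\eta\mu^2+\mu\le1$ and $0<\varepsilon\le1$. Assume that $N$ noisy Bell samples estimate all eigenvalues of each channel in some family to $\pm\varepsilon$ with probability at least $2/3$. Then $O(N(n+\log\varepsilon^{-1}))$ random-basis samples estimate them to $\pm2\varepsilon$ with probability at least $2/3$.*

*Proof.* For each $a$ and each $t\in\varepsilon\mathbb Z\cap[-3,3]$, apply Theorem 1 to the indicator of $\hat\lambda_a\le t$. Its variance is at most $1/4$. Its mean is at least $2/3$ if $t\ge\lambda_a+\varepsilon$, and at most $1/3$ if $t<\lambda_a-\varepsilon$. With probability at least $2/3$, a median of means over $O(n+\log\varepsilon^{-1})$ batches estimates all these means with error below $1/6$. For each $a$, return the least $t$ whose estimate exceeds $1/2$. ∎

***Lower bounds.—*** As soon as the hypothesis of Theorem 1 fails, the advantage can be exponential.

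**Theorem 3.** *Suppose $3\eta\mu^2+\mu>1$. There are constants $c>0$ and $N_0$, depending only on $\eta$ and $\mu$, such that for all sufficiently large $n$ some family of $n$-qubit Pauli channels has the following properties.*

*(A) $N_0$ noisy Bell samples identify any member, and hence all its eigenvalues, with probability at least $1-2^{-cn}$.*

*(B) Let $k\le cn$. A general $k$-ancilla protocol that achieves $\max_b|\hat\lambda_b-\lambda_b|<1/2$ with probability at least $2/3$ on every member uses $N\ge2^{cn}$ samples.*

The family is built from a single-qubit channel that carries a weak signal $v\in\{\pm1\}$. Let $(w,w',w'')$ be the cyclic shift of $(X,Y,Z)$ that starts at $w$. For $0<\delta<1/3$, let $\Gamma_{w,v}$ be the Pauli channel with eigenvalues

$$\lambda_w=\tau:=1-3\delta,\qquad\lambda_{w'}=\delta v,\qquad\lambda_{w''}=-\delta v. \tag{2}$$

For strings $w,v$ we write $\Gamma_{w,v}=\bigotimes_i\Gamma_{w_i,v_i}$.

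Divide the system into $m$ *data* qubits, $m$ *target* qubits and $n-2m$ *flag* qubits, where $m=\Theta(n)$. Let $q=4^m$. The unknown parameter is $\theta=(\theta_1,\theta_2,a)\in\mathbb F_q^3$ with $a\ne0$, where $a$ also labels a non-identity Pauli operator on the target. We use hash functions $h_s$, indexed by $s\in\mathbb F_q$, and a classical error-correcting code $\mathrm{Enc}$. Both are specified in Appendix A.

In each use, the channel $\Lambda_\theta$ draws fresh independent uniform $w\in\{X,Y,Z\}^m$, $v\in\{\pm1\}^m$ and $g\in\mathbb F_q^4$. It sets

$$s=s(g,\theta):=g_0+g_1\theta_1+g_2\theta_2+g_3a,\qquad u=h_s(v), \tag{3}$$

and acts as follows.

- On the data, it applies $\Gamma_{w,v}$.
- On the flags, it dephases completely in the $Z$ basis and applies $X^{\mathrm{Enc}(w,g,u)}$.
- On the target, it applies the channel $\Sigma_a(\rho)=2^{-m}\big(I\operatorname{Tr}\rho+P_a\operatorname{Tr}(P_a\rho)\big)$ from Ref. [1].

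Since $\Lambda_\theta$ is a mixture of Pauli channels, it is a Pauli channel.

> **Algorithm 1: Identification from noisy Bell samples**
>
> **Input:** $N_0$ noisy Bell samples of $\Lambda_\theta$. **Output:** an estimate of $\theta$.
>
> 1. In each sample, decode $(w,g,u)$ from the flag outcomes.
> 2. From $w$ and the data outcomes $y$, form the list $\mathcal L(w,y)$ of likely values of $v$, defined in Eq. (A3).
> 3. Return a parameter $\hat\theta$ such that, in every sample, $h_{s(g,\hat\theta)}(\hat v)=u$ for some $\hat v\in\mathcal L(w,y)$.

*Sketch of the proof.* Suppose the axis $w_i$ is announced after the channel acts. A noisy Bell pair then reveals at least $\eta\mu^2\delta^2/(1-\mu\tau)$ nats about $v_i$. A single-qubit probe, followed by any measurement, reveals at most $\delta^2(1+\delta^2)/3$. For small $\delta$, the first quantity is the larger one whenever we are above the boundary (1).

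We choose the hash length to exploit this gap. The Bell learner's list is short enough that $u$ rules out wrong parameters. An ancilla-free learner knows too little about $v$, so $u$ looks independent of $\theta$.

The lower bound must handle three further resources. For entangled probes, we show that the single-qubit information rate still holds, up to arbitrarily small slack, except with exponentially small probability. Collective measurements could exploit knowledge of the hash function, but Eq. (3) hides that function behind $\theta$. Concatenation could postpone a measurement, but $\Lambda_\theta$ breaks entanglement, so its next use measures the system. The full proof is in Appendices A and B.

***Consequences for quantum benchmarking.—*** The separation persists for channels close to the identity. Fix $\kappa\in(0,1)$ and replace $\Lambda_\theta$ by $(1-\kappa)\,\mathrm{id}+\kappa\Lambda_\theta$. A protocol can simulate this channel with at most one use of $\Lambda_\theta$, so part (B) holds for errors below $\kappa/2$.

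For the Bell learner, give $\mathrm{Enc}$ one spare codeword and translate the code so that this word is zero. Rounds in which the identity acts are then recognized and discarded. For large $n$, $O(N_0/\kappa)$ samples identify $\theta$ with probability at least $2/3$.

***Summary and outlook.—*** Equation (1) is the exact boundary for an exponential sample advantage of uncorrected Bell sampling over noiseless ancilla-free protocols, when the family of Pauli channels may be chosen freely. The result has limits. The family is engineered, the constants are not optimized, and Algorithm 1 searches exhaustively. Theorem 1 does not cover protocols that first distill or encode their pairs. It remains open whether a time-efficient learner reaches the same boundary, and where the boundary lies for anisotropic Pauli noise.

## References

[1] S. Chen, S. Zhou, A. Seif and L. Jiang, Quantum advantages for Pauli channel estimation, Phys. Rev. A **105**, 032435 (2022).

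[2] S. Chen, C. Oh, S. Zhou, H.-Y. Huang and L. Jiang, Tight bounds on Pauli channel learning without entanglement, Phys. Rev. Lett. **132**, 180805 (2024).

[3] S. Chen and W. Gong, Efficient Pauli channel estimation with logarithmic quantum memory, PRX Quantum **6**, 020323 (2025).

[4] M. Kim and C. Oh, On the fundamental resource for exponential advantage in quantum channel learning, Nat. Commun. **17**, 1822 (2026).

[5] A. Seif *et al.*, Entanglement-enhanced learning of quantum processes at scale, arXiv:2408.03376.

[6] M. Chen *et al.*, Quantum learning survives any memory loss short of total, arXiv:2611.34474.

[7] J. Cotler, W. Gong and I. Kannan, Noisy quantum learning theory, arXiv:2512.10929.

[8] Absence and presence of noise-robust quantum learning advantage, arXiv:2612.11662.

[9] H. Kang, S. Jeon and C. Oh, Bound entanglement is insufficient for an exponential quantum learning advantage, arXiv:2607.19017.

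[10] D. Bruß *et al.*, Optimal universal and state-dependent quantum cloning, Phys. Rev. A **57**, 2368 (1998).

[11] J. Körner and K. Marton, Comparison of two noisy channels, in *Topics in Information Theory* (North-Holland, 1977).

[12] A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, IEEE Trans. Inf. Theory **64**, 5704 (2018).

[13] I. Csiszár and J. Körner, Broadcast channels with confidential messages, IEEE Trans. Inf. Theory **24**, 339 (1978).

[14] D. DiVincenzo, M. Horodecki, D. Leung, J. Smolin and B. Terhal, Locking classical correlations in quantum states, Phys. Rev. Lett. **92**, 067902 (2004).

[15] R. König, U. Maurer and R. Renner, On the power of quantum memory, IEEE Trans. Inf. Theory **51**, 2391 (2005).

[16] M. Bavarian, T. Vidick and H. Yuen, Hardness amplification for entangled games via anchoring, in *Proceedings of STOC* (2017).

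[17] R. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inf. Theory **11**, 3 (1965).

## Appendix A: Details of the construction and proof of Theorem 3(A)

A sign with mean $\beta$ has entropy $\ln2-\phi(\beta)$, where

$$\phi(\beta)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)},\qquad\frac{\beta^2}2\le\phi(\beta)\le\frac{\beta^2(1+\beta^2)}2 . \tag{A1}$$

Consider one noisy Bell sample $y$ of the single-qubit channel $\Gamma_{w,v}$, with $w,v$ uniform and independent. The outcomes $w'$ and $w''$ have probabilities $\eta(1-\mu\tau\pm2\mu\delta v)/4$. The other probabilities do not depend on $v$. Hence

$$I_{\rm B}:=I(v:y|w)=\frac{\eta(1-\mu\tau)}2\,\phi\!\left(\frac{2\mu\delta}{1-\mu\tau}\right)\ge\frac{\eta\mu^2\delta^2}{1-\mu\tau}.$$

Put $I_0=\delta^2(1+\delta^2)/3$. Since $3\eta\mu^2>1-\mu$, we can fix $\delta$ so small that

$$3\eta\mu^2>(1+\delta^2)(1-\mu+3\mu\delta).$$

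Then $I_{\rm B}>I_0$. Fix three rates and a hash length by

$$I_0<R_1<R_2<R_3<I_{\rm B},\qquad d=\lfloor m(1-R_2/\ln2)\rfloor . \tag{A2}$$

Identify $\{\pm1\}^m$ with $\mathbb F_{2^m}$, and fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_{2^m}\to\mathbb F_2^d$. Through a fixed bijection, write $s\in\mathbb F_q$ as $(s_1,s_2)\in\mathbb F_{2^m}^2$, and define

$$h_s(v)=\pi(s_1v+s_2).$$

On a flag qubit, the $X$ component of the Bell outcome is a noisy copy of one code bit. It is erased with probability $1-\eta$ and otherwise flipped with probability $(1-\mu)/2$. This binary channel has positive capacity because $\eta,\mu>0$.

At any rate below capacity, a discrete memoryless channel has codes with exponentially small maximal error [17]. The triple $(w,g,u)$ takes fewer than $2^{11m}$ values. So for some integer constant $C$ there is a code $\mathrm{Enc}$ of length $Cm$ with maximal error $e^{-\Omega(m)}$. We take $m=\lfloor n/(C+2)\rfloor$ and pad the codewords with zeros.

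*Proof of Theorem 3(A).* Define

$$\mathcal L(w,y)=\Big\{\hat v:\ \prod_{i=1}^m\Pr(\hat v_i|w_i,y_i)\ge2^{-m}e^{R_3m}\Big\}. \tag{A3}$$

This list has at most $2^me^{-R_3m}$ elements. The variables $\ln(2\Pr(v_i|w_i,y_i))$ are independent and bounded, with mean $I_{\rm B}>R_3$. By Hoeffding's inequality, $v\in\mathcal L(w,y)$ except with probability $e^{-\Omega(m)}$.

We analyze step 3 of Algorithm 1 with the true triples $(w,g,u)$. This changes the failure probability by at most $N_0e^{-\Omega(m)}$. The true parameter passes whenever $v\in\mathcal L(w,y)$ in every sample.

Now fix $\hat\theta\ne\theta$. The difference $s(g,\hat\theta)-s(g,\theta)$ is uniform and depends only on $g_1,g_2,g_3$. Given these, $g_0$ makes $s(g,\theta)$ uniform. Thus $s(g,\hat\theta)$ is uniform and independent of $(w,v,y,u)$, where $y$ denotes the data outcomes. Each list element therefore hashes to $u$ with probability $2^{-d}$. So $\hat\theta$ passes one sample with probability at most

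$$2^{m-d}e^{-R_3m}\le2e^{-(R_3-R_2)m}.$$

There are fewer than $64^m$ parameters, and $\ln64<5$. With $N_0=\lceil5/(R_3-R_2)\rceil$, a union bound shows that all wrong parameters fail, except with probability $e^{-\Omega(m)}$. ∎

## Appendix B: Proof of the lower bound

The single-qubit channel (2) can be implemented by choosing one of four operations.

- With probability $\tau$, measure $w$ and prepare the observed eigenstate.
- With probability $\delta$, measure $w'$ and prepare its eigenstate with the observed sign multiplied by $v$.
- With probability $\delta$, do the same with $w''$ and $-v$.
- With probability $\delta$, *reset*: discard the input and prepare one of the six Pauli eigenstates uniformly at random.

**Definition 1.** In an *$m$-qubit experiment*, $w\in\{X,Y,Z\}^m$ and $v\in\{\pm1\}^m$ are uniform and independent. A finite random variable $j$, independent of $(w,v)$, selects an $m$-qubit probe $\rho_j$. The state $\Gamma_{w,v}(\rho_j)$ is measured with a finite POVM that may depend on $(j,w)$. The outcome is denoted by $o$.

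### 1. A bound for one qubit

**Lemma 4.** *In every one-qubit experiment, $I(v:o|w)\le I_0$. Consequently, $\mathbb E\ln(1+vb)\le I_0$ for every function $b=b(w,o)\in(-1,1)$.*

*Proof.* Revealing $j$ can only increase the information, so take a fixed probe with Bloch vector $\vec r$. Fix $w$ and write the nonzero effects as $\alpha_o(I+\vec\nu\cdot\vec\sigma)$. Here $\vec\nu$ depends on $o$, $|\vec\nu|\le1$ and $\sum_o\alpha_o=1$. Then $\Pr(o|w,v)=\alpha_o(A_o+\delta vB_o)$, where

$$A_o=1+\tau\nu_wr_w>0,\qquad B_o=\nu_{w'}r_{w'}-\nu_{w''}r_{w''},\qquad\sum_o\alpha_oA_o=1 .$$

Put $r_\perp^2=r_{w'}^2+r_{w''}^2$. Cauchy–Schwarz gives $B_o^2\le(1-\nu_w^2)r_\perp^2$. This implies both

$$B_o^2\le(1-\nu_w^2)(1-r_w^2)\le(1-|\nu_wr_w|)^2\le A_o^2$$

and

$$B_o^2\le(1-\tau^2\nu_w^2r_w^2)\,r_\perp^2=A_o(2-A_o)\,r_\perp^2 .$$

By Eq. (A1), the mutual information for this $w$ is

$$\sum_o\alpha_oA_o\,\phi\!\left(\frac{\delta B_o}{A_o}\right)\le\frac{\delta^2(1+\delta^2)}2\,r_\perp^2\sum_o\alpha_o(2-A_o)=\frac{\delta^2(1+\delta^2)}2\,r_\perp^2 .$$

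The probe does not depend on $w$, so $\mathbb E_wr_\perp^2=\frac23|\vec r|^2\le\frac23$. This proves the first claim. The second follows from Gibbs' inequality, which gives $\mathbb E\ln(1+vb)\le\mathbb E\ln(2\Pr(v|w,o))$. ∎

### 2. A strong converse for entangled probes

**Lemma 5.** *For every $\zeta\in(0,1/2)$ there is $\gamma>0$, depending only on $\zeta$ and $\delta$, with the following property. For every $\ell$, every $\ell$-qubit experiment and all functions $b_i(w,o)\in[-1+\zeta,1-\zeta]$, the score*

$$W=\sum_{i=1}^\ell W_i,\qquad W_i=\ln(1+v_ib_i),$$

*satisfies $\mathbb Ee^{\gamma W}\le e^{\gamma\ell(I_0+\zeta)}$.*

We will weight the experiment by $e^{\gamma W}$. At a single qubit, this weighting could act like postselection and defeat Lemma 4. The resets show that at a typical qubit it nearly preserves the normalization of the measurement.

*Proof.* By conditioning on $j$, assume a fixed probe and POVMs $\{M_o^w\}_o$. Put $L=\ln(1/\zeta)$ and $\xi=e^{\gamma L}-1$, so that $|W_i|\le L$.

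Implement each channel by the four operations above, and let $\psi_i$ be the eigenstate prepared at site $i$. Define a record $\omega_i=*$ if site $i$ is reset, and $\omega_i=(w_i,v_i,\psi_i)$ otherwise. Let $P$ be the joint law of $(\omega,w,v,\psi,o)$, and set

$$\mathcal Z=\mathbb E_Pe^{\gamma W},\qquad Q=Pe^{\gamma W}/\mathcal Z .$$

Then

$$0\le D(Q\|P)=\gamma\,\mathbb E_QW-\ln\mathcal Z\le2\gamma L\ell . \tag{B1}$$

It therefore suffices to prove $\mathbb E_QW\le\ell(I_0+\zeta)$.

*Step 1: reset sites remain nearly uniform.* Under $P$, sites are reset independently with probability $\delta$. Given $\omega$, the pairs $(w_i,\psi_i)$ at reset sites are independent, each with the uniform law $U$ on 18 values. Define

$$\alpha_i=Q(\omega_i=*),\qquad\beta_i=\sum_{\omega:\,\omega_i=*}Q(\omega)\,\big\|Q_{w_i,\psi_i|\omega}-U\big\|_1 .$$

Relative entropy to a product law is at least the sum of the relative entropies of the marginals. Together with the chain rule and Pinsker's inequality, this gives

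$$\sum_i2(\alpha_i-\delta)^2\le D(Q\|P)$$

and

$$\sum_i\frac{\beta_i^2}2\le\sum_\omega Q(\omega)\sum_{i:\,\omega_i=*}D\big(Q_{w_i,\psi_i|\omega}\,\|\,U\big)\le D(Q\|P).$$

By Eq. (B1) and Cauchy–Schwarz,

$$\frac1\ell\sum_i\alpha_i\le\delta+\sqrt{\gamma L},\qquad\frac1\ell\sum_i\beta_i\le2\sqrt{\gamma L}. \tag{B2}$$

*Step 2: reduction to one qubit.* Fix $i$ and a value of the other records $\omega_{-i}$ with positive probability. Under $P$, input qubit $i$ then has a conditional state $\varrho$ that does not depend on $(w_i,v_i)$. At every other site $l$, the triple $(w_l,v_l,\psi_l)$ is either fixed by $\omega_l$ or is fresh independent randomness.

For an axis $x\in\{X,Y,Z\}$ and a value $b$, define a positive operator on qubit $i$ by

$$K_{x,b}=\mathbb E_P\Big[\sum_{o:\,b_i(w,o)=b}e^{\gamma(W-W_i)}\,\langle\psi_{-i}|M_o^w|\psi_{-i}\rangle\ \Big|\ \omega_{-i},\,w_i=x\Big].$$

The expectation is over the triples at the other sites, and $W-W_i$ is evaluated at the outcome $o$ in the sum. Since $W-W_i$ does not involve $v_i$, neither does this operator.

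Let $K_x=\sum_bK_{x,b}$ and $K^*(\omega_{-i})=\max_x\|K_x\|$. For each $x$, complete the operators $K_{x,b}/K^*$ to a POVM by adding one effect with $b=0$. Its score is zero, so Lemma 4 gives

$$\mathbb E_P\big[W_ie^{\gamma(W-W_i)}\big|\omega_{-i}\big]=\mathbb E_{x,v_i}\sum_b\ln(1+v_ib)\operatorname{Tr}\big[K_{x,b}\Gamma_{x,v_i}(\varrho)\big]\le I_0K^*(\omega_{-i}).$$

Moreover, $|W_ie^{\gamma W}-W_ie^{\gamma(W-W_i)}|\le L\xi e^{\gamma W}$. Therefore

$$\mathbb E_QW_i\le L\xi+\frac{I_0}{\mathcal Z}\sum_{\omega_{-i}}P(\omega_{-i})K^*(\omega_{-i}). \tag{B3}$$

*Step 3: the resets control $K^*$.* Let $\omega$ be the record that extends $\omega_{-i}$ by $\omega_i=*$, and put $K'_x=\delta P(\omega_{-i})K_x/\mathcal Z$. For each of the six eigenstates $\varphi$, let $E_{x,\varphi}$ be the event that the record is $\omega$ and $(w_i,\psi_i)=(x,\varphi)$. Then

$$\langle\varphi|K'_x|\varphi\rangle=18\,\mathbb E_Q\big[e^{-\gamma W_i}\mathbf 1_{E_{x,\varphi}}\big].$$

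This differs from $18\,Q(E_{x,\varphi})$ by at most $18\xi\,Q(E_{x,\varphi})$.

Every Hermitian qubit operator $H=h_0I+\vec h\cdot\vec\sigma$ satisfies

$$\|H\|=|h_0|+|\vec h|\le\sum_{l=1}^3\big(|h_0+h_l|+|h_0-h_l|\big)=\sum_\varphi|\langle\varphi|H|\varphi\rangle| .$$

Applying this to $H=K'_x-Q(\omega)I$ gives, for every $x$,

$$\|K'_x\|\le Q(\omega)\Big(1+18\big\|Q_{w_i,\psi_i|\omega}-U\big\|_1+18\xi\Big).$$

Take the maximum over $x$, sum over $\omega_{-i}$, and insert the result in Eq. (B3):

$$\mathbb E_QW_i\le L\xi+\frac{I_0}\delta\,(\alpha_i+18\beta_i+18\xi).$$

By Eq. (B2),

$$\frac1\ell\,\mathbb E_QW\le I_0+L\xi+\frac{I_0}\delta\big(37\sqrt{\gamma L}+18\xi\big).$$

The right side is independent of $\ell$ and tends to $I_0$ as $\gamma\to0$. ∎

Lemma 5 concerns predictions of individual signs. The next lemma also covers knowledge of correlations among them.

**Lemma 6.** *There is $c_1>0$, depending only on $\delta$ and $R_1$, such that the law $P$ of every $m$-qubit experiment satisfies*

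$$\Pr\big[P(v|w,o)>2^{-m}e^{R_1m}\big]\le e^{-c_1m}.$$

*Proof.* Suppose the event has probability $e^{-\Delta}>0$. Let tildes denote conditioning on it. For each $(w,o)$, the event contains at most $2^me^{-R_1m}$ values of $v$. Hence

$$m\ln2-\tilde H(v|w,o)\ge R_1m .$$

Let $J_t$ be the average of $\ln2-\tilde H(v_i|v_S,w,o)$ over sets $S$ of size $t$ and sites $i\notin S$. Conditioning reduces entropy, so $0\le J_0\le\dots\le J_{m-1}\le\ln2$. The chain rule, averaged over orderings of the sites, gives $\sum_tJ_t\ge R_1m$.

Put $\zeta=(R_1-I_0)/5<1/2$ and $\ell=\lceil\zeta m\rceil$. Then

$$R_1m\le mJ_{m-\ell}+(\ell-1)\ln2,$$

so $J_{m-\ell}\ge R_1-\zeta$. Hence some set $S$ of size $m-\ell$ satisfies

$$\sum_{i\notin S}\tilde{\mathbb E}\ln(1+v_i\tilde b_i)\ge\ell(R_1-\zeta),\qquad\tilde b_i=\tilde{\mathbb E}[v_i|v_S,w,o].$$

Set $\tilde b_i=0$ where it is undefined. Let $b_i=(1-\zeta)\tilde b_i$ and $W=\sum_{i\notin S}\ln(1+v_ib_i)$. Since $1+v_ib_i\ge(1-\zeta)(1+v_i\tilde b_i)$ and $\ln(1-\zeta)\ge-2\zeta$, we have $\tilde{\mathbb E}W\ge\ell(R_1-3\zeta)$.

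Under the unconditioned law $P$, the sites outside $S$ undergo an $\ell$-qubit experiment. To see this, apply the measure-and-prepare operations on $S$ first. Include their complete classical description, together with $(w_S,v_S)$, in both $j$ and the outcome. This description is independent of the remaining $w_i$ and $v_i$, and it fixes the output states on $S$.

Jensen's inequality and Lemma 5 now give

$$e^{-\Delta+\gamma\ell(R_1-3\zeta)}\le e^{-\Delta}\,\tilde{\mathbb E}e^{\gamma W}\le\mathbb Ee^{\gamma W}\le e^{\gamma\ell(I_0+\zeta)} .$$

Thus $\Delta\ge\gamma\zeta\ell\ge\gamma\zeta^2m$. ∎

### 3. Hashing in the presence of a $k$-qubit ancilla

Extend Definition 1 as follows. The probe $\rho_j$ has $k$ additional qubits, on which $\Gamma_{w,v}$ does not act. The POVM is replaced by an instrument, depending on $(j,w)$, that outputs $o$ and a $k$-qubit system $A$.

**Lemma 7.** *In any such extended experiment, let $s_1\in\mathbb F_{2^m}$ be uniform and independent of the experiment. Replacing $\pi(s_1v)$ by an independent uniform string changes the joint state of $(s_1,\pi(s_1v),w,o,A)$, in trace norm, by at most*

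$$\epsilon_1=2^{k+1}e^{-c_1m}+2^{3k/2}e^{-(R_2-R_1)m/2}.$$

*Proof.* Let $\sigma_{w,v,o}$ be the unnormalized state of $A$, with trace $P(w,v,o)$. Let $\bar P$ be the law obtained when the probe's ancilla is first dephased in the computational basis. Dephasing averages over $2^k$ unitaries, one of which is the identity, so $P\le2^k\bar P$. After the dephased value is included in $j$, $\bar P$ is the law of an ordinary $m$-qubit experiment.

Call a triple $(w,v,o)$ *heavy* if $\bar P(w,v,o)>2^{-m}e^{R_1m}\bar P(w,o)$, and *light* otherwise. By Lemma 6, heavy triples have total $P$-weight at most $2^ke^{-c_1m}$. They contribute at most twice this amount to the trace norm.

For fixed $(w,o)$ and $z\in\mathbb F_2^d$, put

$$Y_{s_1,z}=\sum_{v\ \rm light}\big(\mathbf 1[\pi(s_1v)=z]-2^{-d}\big)\,\sigma_{w,v,o}.$$

Two distinct values of $v$ have equal hashes with probability exactly $2^{-d}$. The cross terms in the second moment therefore vanish, and

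$$\mathbb E_{s_1}\sum_z\operatorname{Tr}Y_{s_1,z}^2\le\sum_{v\ \rm light}P(w,v,o)^2\le4^k2^{-m}e^{R_1m}\bar P(w,o)^2 .$$

Cauchy–Schwarz in dimension $2^{d+k}$, with $2^d\le2^me^{-R_2m}$, gives

$$\mathbb E_{s_1}\sum_z\|Y_{s_1,z}\|_1\le2^{3k/2}e^{-(R_2-R_1)m/2}\,\bar P(w,o).$$

Summing over $(w,o)$ completes the proof. ∎

### 4. A lower bound for adaptive and concatenating strategies

*Proof of Theorem 3(B).* Let $\Lambda^0\otimes\Sigma_a$ be the channel obtained from $\Lambda_\theta$ by drawing $u$ uniformly and independently. The factor $\Lambda^0$ acts on the data and flags and does not depend on $\theta$.

For fixed $(w,v,g,u,a)$, all three parts of the channel are measure-and-prepare maps. The data part was described above, and the flags are measured in the $Z$ basis. The target channel $\Sigma_a$ measures $P_a$ and prepares $2^{-m}(I\pm P_a)$.

Choose $\theta$ uniformly. We remove the dependence on $\theta$ in two stages.

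*Stage 1: replacing $\Lambda_\theta$ by $\Lambda^0\otimes\Sigma_a$.* Fix $a$. In hybrid $H_t$, the first $t$ uses are $\Lambda^0\otimes\Sigma_a$ and the rest are $\Lambda_\theta$. We append one extra use of $\Lambda_\theta$ after the answer has been recorded, which does not affect the answer.

For $1\le t\le N$, the hybrids $H_{t-1}$ and $H_t$ differ only in the choice of $u$ in use $t$. Write $w,v,g,s,u$ for the variables of that use, and mark those of use $t+1$ with a superscript $+$.

The vectors $(g_1,g_2)$ and $(g_1^+,g_2^+)$ are linearly dependent with probability at most $2/q$. Fix any $g,g^+$ for which they are independent. The map $(\theta_1,\theta_2)\mapsto(s,s^+)$ is then a bijection, so $s$ and $s^+$ are independent and uniform.

Fix also $s^+,w^+,v^+$ and the protocol's classical record before use $t$. The earlier uses do not involve $\theta_1$ or $\theta_2$. Hence $s$ is still uniform and is independent of the state entering use $t$. Use $t+1$ is now a fixed measure-and-prepare channel on all $n$ system qubits.

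In both hybrids, $u$ is uniform and independent of $(w,v,s_1)$, so we may fix it too. Then:

- In $H_{t-1}$, we have $\pi(s_2)=u+\pi(s_1v)$.
- In $H_t$, the string $\pi(s_2)$ is uniform and independent of $(w,v,s_1)$.
- In both, given $\pi(s_2)$ and $(w,v,s_1)$, the value $s_2$ is uniform on the corresponding fiber of $\pi$.

Stop the process between the measurement and the preparation in use $t+1$. What remains is the $k$-qubit ancilla $A$ and a classical record $o$, which includes a description of the state to be prepared. With the fixed variables, $s$ determines $\theta$. The final answer is therefore obtained from $(s,o,A)$ by the same operation in both hybrids.

The process from the start of use $t$ to this stopping point is an extended experiment of the kind in Lemma 7. Indeed, the flag and target measurements in use $t$ do not depend on $(w,v)$, and their outcomes serve as $j$. The states then prepared on the flags and target depend only on $(j,w)$, because $g,u,a$ are fixed. These preparations, the protocol's next instrument and the measurement in use $t+1$ together form an instrument that depends only on $(j,w)$.

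By Lemma 7, the answer distributions in $H_{t-1}$ and $H_t$ differ by at most $\epsilon_1+2/q$ in total variation. This holds for every $a$.

*Stage 2: removing $a$.* Replace $\Sigma_a$ by the completely depolarizing channel $\mathcal D$, one use at a time, starting from the first. The state entering the use being replaced is independent of $a$.

Since $\Lambda^0$ is measure-and-prepare, we may condition on its measurement record and on the protocol's classical record. The data and flag outputs are then in product with a state $\rho$ of the target and ancilla. Put $\rho_a=\operatorname{Tr}_{\rm target}[(P_a\otimes I)\rho]$. Then

$$\big\|((\Sigma_a-\mathcal D)\otimes\mathrm{id})(\rho)\big\|_1=\|\rho_a\|_1,\qquad\sum_a\operatorname{Tr}\rho_a^2=2^m\operatorname{Tr}\rho^2\le2^m .$$

By Cauchy–Schwarz, each replacement changes the answer distribution, on average over $a\ne0$, by at most

$$\epsilon_2=\sqrt{\frac{2^{m+k}}{4^m-1}} .$$

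*Conclusion.* Consider the Pauli operator that equals $P_b$ on the target and the identity elsewhere. Its eigenvalue under $\Lambda_\theta$ is $1$ if $b\in\{0,a\}$, and $0$ otherwise. A protocol as in part (B) therefore finds $a$ with probability at least $2/3$.

After both stages, the answer is independent of $a$. It is correct with probability at most $1/(4^m-1)\le1/3$. Hence

$$N\,(\epsilon_1+2/q+\epsilon_2)\ge\frac13 .$$

The bracket is at most $2^{3k/2}e^{-\Omega(m)}$, and $m=\Theta(n)$. For a sufficiently small $c>0$ and all large $n$, this gives $N\ge2^{cn}$ whenever $k\le cn$. ∎
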